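# Lower Bounds for Common Tests in Preference Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chang observed that a first-order preference lifting preserves preorders if it has common-test form, that is, if it compares two sets by applying the same tests to each. We prove lower bounds on the complexity of such tests. We construct a first-order lifting that preserves preorders on finite frames and is represented on the $N$-element linear order by $O(N)$ tests. Nevertheless, for infinitely many $N$, tests that merely identify its indifference classes need depth-$d$ circuits of size $2^{\Omega(N^{1/d})}$, which is tight for every fixed $d\ge2$. With gates counting modulo a fixed prime, they need size $2^{\Omega(N^{1/(2d)})}$. A second lifting preserves preorders on all frames and satisfies the first lower bound for tests that represent it. We also prove that having a common-test form on finite linear orders is $\Sigma^0_1$-complete, although being a preorder on these frames is decidable.

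**Keywords:** preference lifting; common-test form; complete invariant; circuit lower bound; undecidability

## 1 Introduction

### 1.1 Overview

A lifting scheme turns a preference between worlds into a preference between sets of worlds. Chang [1] proves that preservation of reflexivity and of transitivity is undecidable for first-order schemes. As a sufficient condition, Chang proposes the *common-test form*

$$\bigwedge_{i=1}^{k}\forall\bar z_i\,\bigl(\eta_i(A,\bar z_i)\rightarrow\eta_i(B,\bar z_i)\bigr),\tag{CT}$$

and argues that it covers the preorder-preserving first-order schemes in a table of common ones [1, Theorem 3.7 and Proposition 3.8]. We ask how far this can be extended. One obstacle is counting: a CT form supplies only polynomially many tests, so it cannot produce exponentially long strict chains. We exhibit a different obstacle, which remains when few tests suffice.

As an example, take a ledger with two columns of residues modulo 6. It can be reported in two ways. Both reports list all the entries, but one adds the running total of the first column and the other that of the second. An agent is indifferent between the two reports of a ledger unless both columns sum to zero. Comparing the reports is easy, because together they display both totals. A test, however, sees only one report.

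This example leads to the following results. The lower bounds already hold on finite linear orders.

1. There is a first-order scheme, represented by linearly many tests, whose indifference classes can be identified at depth $d\geq 2$ in circuit size $2^{\Theta(N^{1/d})}$ and no less. An exponential bound survives counting modulo any one prime (Theorem 3.5). It also applies to every utility function of a related total ranking (Corollary 3.6).
2. No proper variety of regular languages supplies enough tests to identify indifference for all first-order schemes (Theorem 3.3).
3. It is undecidable whether a scheme has a CT form on finite linear orders, and there is no computable bound on the length of the shortest such form (Theorem 4.3 and Corollary 4.4).

In these results, the schemes are required to preserve preorders on *finite* frames. Definition 3.4 of [1] also includes infinite frames. Under that stronger requirement we prove a narrower result: the bound $2^{\Omega(N^{1/d})}$, without modular gates, for tests that represent the whole preference relation (Theorem 3.7).

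Section 2 defines tests and turns relations on words into lifting schemes. Section 3 proves the lower bounds, and Section 4 proves undecidability.

### 1.2 Related Work

Finite linear orders are a standard setting for ranking sets [2], and a family of common tests is a two-valued multi-utility representation [3]. A footnote in [1] names, without proof, a preorder-preserving scheme that has no CT form. That paper does not consider stronger tests or the problem of recognizing the form.

Blass and Gurevich [4] studied whether an equivalence relation that is easy to recognize has a complete invariant that is easy to compute. For polynomial time they obtained a separation relative to an oracle. Fortnow and Grochow [5] derived complexity-theoretic consequences from the existence of such invariants. Both works build equivalence relations from checkable witnesses, as we do. Theorem 3.5 gives an unconditional separation for $\mathrm{AC}^0$ and for every $\mathrm{AC}^0[p]$ with $p$ prime. We know of no earlier separation for these classes.

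Lhote, Michielini and Skrzypczak [6] showed that uniformising simple relations on words requires all regular languages. Theorem 3.3 is an analogue for an easier task, since an invariant need only name a class and need not produce a member of it. Fournier and Lhote [7] proved it undecidable whether an automatic equivalence relation is the kernel of a sequential transducer. Barceló, Figueira and Morvan [8] proved regular 2-colourability of automatic graphs undecidable. Lemma 4.2 is a variant of their use of reversible computations, with a history track as in [9]. The new step is Lemma 4.1, which passes to a first-order equivalence relation and handles tests with any number of parameters.

Our main example has three agreements and one disagreement, the pattern of the Popescu–Rohrlich box [10]. Its analysis uses Tal's Fourier bound [11] and a two-variable version of the Razborov–Smolensky argument [12, 13]. Theorem 3.7 counts isolated accepted inputs, in the spirit of [14].

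## 2 Liftings, Tests and Codes

This section fixes the terminology. Standard facts about logic on words, finite monoids and circuits can be found in [15].

### 2.1 Liftings and Tests

A *scheme* $l$ is given by a first-order sentence in $\le$, $=$ and unary predicates $A,B$. On each frame it defines a relation $A\preceq B$ between nonempty sets. We write $A\sim B$ when $A\preceq B\preceq A$.

A scheme is *singleton-conservative* if $\{a\}\preceq\{b\}$ is always equivalent to $a\le b$. It is *finitely preorder-preserving* if it preserves reflexivity and transitivity on finite frames. The *chain* $[N]$ is $\{1,\dots,N\}$ with its usual order. We identify its subsets with binary words.

**Definition 2.1:** A *test* on $[N]$ is a $\{0,1\}$-valued function of nonempty subsets. A family $\mathcal T$ of tests *represents* $l$ if
$$A\preceq B\iff T(A)\le T(B)\text{ for all }T\in\mathcal T.$$
It is a *complete invariant* for $l$ if
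$$A\sim B\iff T(A)=T(B)\text{ for all }T\in\mathcal T.$$
Complete invariants of other equivalence relations are defined in the same way.

Every representing family is a complete invariant. Finitely many formulas $\eta_i(X,\bar z)$ define a family on each chain, with one test for each formula and each value of $\bar z$. Thus $l$ has a *CT form on finite chains* exactly when finitely many first-order formulas define a representing family on every $[N]$.

The following upper bound in monadic second-order logic (MSO) is standard; see [7, Section 1].

**Proposition 2.2:** On finite chains, every finitely preorder-preserving scheme has a complete invariant defined by one MSO formula with one parameter.

**Proof:** Use the formula saying that $z$ belongs to the lexicographically least nonempty set $Y$ with $Y\sim X$. $\square$

### 2.2 From Words to Lifting Schemes

For an alphabet $\Sigma=\{a_1,\dots,a_m\}$, code the letter $a_j$ by $0^j\,1\,0^{m+1-j}\,11$. Each letter code has length $b=m+4$, and in a concatenation the factor $11$ marks exactly the ends of the letter codes. Hence being a code is first-order definable, and first-order statements about words of equal length translate effectively into statements about their codes. We identify a word of length $n$ with its code, a subset of $[bn]$ that contains the top element.

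Let $U\subseteq\Sigma^+$ be first-order definable. Let $\sqsubseteq$ be a first-order definable relation on words of equal length that is a preorder on each $U\cap\Sigma^n$. Call a set *proper* if it codes a word of $U$. Let $\mathit{Tie}(A,B)$ say that

- $A=B$, or
- neither set is proper, or
- both sets are proper and $A\sqsubseteq B$.

Let $AE(A,B)$ be the Hoare scheme $\forall x\in A\,\exists y\in B\,(x\le y)$, and let $\mathit{Lin}$ say that $\le$ is a linear order. The *scheme associated with* $\sqsubseteq$ is

$$AE(A,B)\wedge\bigl((\mathit{Lin}\wedge AE(B,A))\rightarrow \mathit{Tie}(A,B)\bigr).\tag{1}$$

On a finite chain it compares best worlds and breaks ties by $\mathit{Tie}$.

**Lemma 2.3:** The scheme (1) is singleton-conservative and finitely preorder-preserving. It agrees with $\sqsubseteq$ on the proper sets of a finite chain.

Suppose also that $\sqsubseteq$ is an equivalence relation with complete invariant $(f_i)$. Then the following tests represent (1) on $[N]$:

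(i) "$\max X\ge z$", for $z\in[N]$;

(ii) $g$ and "$N\in X$ and not $g$", where $g$ is "$X$ is proper" or one of the tests "$X$ is proper and $f_i(X)=1$".

**Proof:** On frames that are not linear orders, (1) is $AE$, which has the required properties. On a finite chain, (1) is a lexicographic combination of two preorders. On any linear order, two singletons that tie under $AE$ are equal. All proper sets contain $N$, so they tie under $AE$. This proves the first part.

Sets omitting $N$ fail all tests (ii). They are not proper, so (1) compares them by their maxima, as the tests (i) do. Both (1) and the tests place them strictly below all sets containing $N$. On sets containing $N$, the tests (i) are constant and the tests (ii) come in complementary pairs. Two such sets agree on all tests (ii) exactly when $\mathit{Tie}$ holds. $\square$

If $(f_i)$ is defined by finitely many first-order or MSO formulas, then so is this representing family.

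## 3 The Cost of Tests

We first construct the schemes. We then bound the power of their tests, in terms of finite monoids and of circuits.

### 3.1 Two Descriptions of the Same Data

**Definition 3.1:** Let $\mathcal A$ be a deterministic finite automaton with alphabet $\Delta$. For $u,v\in\Delta^n$, let $w_1(u,v)$ and $w_2(u,v)$ be the words whose $j$-th letters are, respectively,
$$(1,\,u_j,\,v_j,\ \text{state after }u_1\cdots u_j),\qquad(2,\,u_j,\,v_j,\ \text{state after }v_1\cdots v_j).$$
Let $U$ consist of all these words. Put $w_i(u,v)\approx w_{i'}(u',v')$ if $(u,v)=(u',v')$ and, in addition, either $i=i'$ or $\mathcal A$ rejects at least one of $u,v$. Let $l_{\mathcal A}$ be the scheme associated with $\approx$.

Membership in $U$ is checked on the first letter and on adjacent letters, so it is first-order. The relation $\approx$ is an equivalence relation with classes of size one or two. It is first-order because, when $i\ne i'$, the last letters of the two words display the states reached on both $u$ and $v$. Hence Lemma 2.3 applies.

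**Proposition 3.2:** On $[N]$, the scheme $l_{\mathcal A}$ is represented by $O(N)$ tests, defined by finitely many MSO formulas.

**Proof:** The tests "$u_j=a$", "$v_j=a$" and "$i=1$ and $\mathcal A$ accepts both $u$ and $v$" form a complete invariant for $\approx$. Apply Lemma 2.3. $\square$

Let $\mathbf V$ be a pseudovariety of finite monoids, that is, a class closed under finite products, submonoids and quotients. A *$\mathbf V$-formula* with $k$ parameters is a language over $\{0,1\}^{1+k}$ recognized by a monoid in $\mathbf V$. It is applied to the word $X$ with the parameters marked on $k$ extra tracks. First-order formulas correspond to aperiodic monoids, and MSO formulas to all finite monoids.

**Theorem 3.3 (Regular Tests):** The following are equivalent.

(a) Every singleton-conservative, finitely preorder-preserving scheme has a complete invariant on finite chains defined by finitely many $\mathbf V$-formulas.

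(b) $\mathbf V$ contains every finite monoid.

**Proof:** Proposition 2.2 shows that (b) implies (a).

Suppose (b) fails. By Eilenberg's variety theorem, some regular language $L\subseteq\Gamma^*$ is recognized by no monoid in $\mathbf V$. Add two letters to form $\Delta=\Gamma\cup\{\#,e\}$. Let $\mathcal A$ accept the words that lie in $(L\#)^*$ after deletion of every $e$. Choose $\mathcal A$ so that $e$ fixes every state, and let $t_0$ be its initial state.

Take finitely many $\mathbf V$-formulas. We may assume that all have $k$ parameters and are recognized by a single morphism into some $M\in\mathbf V$. For a word $w$, let $h(w)\in M$ be the image of its code with no position marked. Let $g$ be the product of the morphisms $\Delta^*\to M$ given by
$$a\mapsto h(2,a,e,t_0)\qquad\text{and}\qquad a\mapsto h(1,e,a,t)\quad\text{for each state }t.$$
The target of $g$ lies in $\mathbf V$.

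Choose $\omega\ge1$ with $g(e)^\omega$ idempotent, and define a morphism $\pi$ on $\Gamma^*$ by $\pi(a)=ae^{\omega-1}$. Since $g\pi$ does not recognize $L$, there are $x\in L$ and $y\notin L$ with $g\pi(x)=g\pi(y)$. Append suitable positive powers of $e^\omega$ to $\pi(x)$ and $\pi(y)$. This gives words $\tilde x,\tilde y$ of equal length with $g(\tilde x)=g(\tilde y)$. Put
$$u=(\tilde x\#)^{k+1}e^R,\qquad v=e^R(\tilde x\#)^{k+1},\qquad R=(k+1)(|\tilde x|+1).$$
Both words are accepted, so $w_1(u,v)\not\approx w_2(u,v)$.

Fix any values of the $k$ parameters. In each of $u$ and $v$, some copy of $\tilde x$ occupies positions whose codes contain no parameter. Replace these two copies by $\tilde y$ to obtain rejected words $u'$ and $v'$. Write $\equiv$ for agreement on all our formulas at the fixed parameters. Then
$$
\begin{aligned}
w_1(u,v)&\equiv w_1(u,v')\approx w_2(u,v')\equiv w_2(u',v')\\
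&\approx w_1(u',v')\equiv w_1(u',v)\approx w_2(u',v)\equiv w_2(u,v).
\end{aligned}
$$
Indeed, each step $\equiv$ changes only the column whose run is not displayed. It replaces one unmarked factor by another, and these have the same image under $h$ by the definition of $g$.

If the tests are constant on $\approx$-classes, they therefore agree on $w_1(u,v)$ and $w_2(u,v)$ for all parameter values. So they are not a complete invariant. $\square$

### 3.2 Circuit Lower Bounds

Circuits have unbounded fan-in AND and OR gates, with negations at the inputs. Gates counting modulo $p$ are allowed only where stated. The *size* of a family of tests is the number of gates, including input literals, in a circuit that computes all of them. A family of size $s$ thus has at most $s$ tests. No uniformity is assumed.

We use three known facts, for fixed $d\ge2$.

**(F1)** [11] There are constants $C_d,c_d>0$ such that every Boolean function $f$ with a depth-$d$ circuit of size $s\ge 2$ satisfies
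$$\sum_{|S|\ge k}\hat f(S)^2\le C_d\,2^{-c_dk/(\log s)^{d-1}}.$$

**(F2)** [12, 13] Let $p$ be prime and $\ell\ge1$ an integer. For every depth-$d$ circuit of size $s$ with $\mathrm{MOD}_p$ gates, there is a random polynomial over $\mathbb F_p$ of degree at most $((p-1)\ell)^d$ that, on each input, equals the output with probability at least $1-s2^{-\ell}$.

**(F3)** Every regular language has, at length $m$, depth-$d$ circuits of size $2^{O(m^{1/(d-1)})}$ with an AND output gate. This is the usual construction: cut the word recursively into about $m^{1/(d-1)}$ pieces, and range over the automaton states at the cuts.

The modular bound requires one more lemma. Let $q\in\{2,3\}$, and let $K$ be a field containing a primitive $q$-th root of unity $\zeta$. The characters $\chi_a(u)=\zeta^{a\cdot u}$, for $a\in\mathbb Z_q^n$, form a basis of the functions $\mathbb Z_q^n\to K$. Say that a function has *degree at most $D$* if it is a linear combination of characters $\chi_a$ in which $a$ has at most $D$ nonzero entries. Functions of one coordinate have degree at most 1, and degree is subadditive under products. Write $\operatorname{sum}(u)$ for the sum of the entries of $u$.

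**Lemma 3.4:** Let $H=F-G$, where $F,G:\mathbb Z_q^n\times\mathbb Z_q^n\to K$. Suppose that every $F(u,\cdot)$ and every $G(\cdot,v)$ has degree at most $D$, where $D\ge1$. Put
$$
\begin{aligned}
Z&=\{(u,v):\operatorname{sum}(u)=\operatorname{sum}(v)=0,\ H(u,v)\ne0\},\\
Y&=\{(u,v):\operatorname{sum}(u)=1\text{ or }\operatorname{sum}(v)=1\},\\
E&=\{(u,v)\in Y:H(u,v)\ne0\}.
\end{aligned}
$$
Then $|Z|-|E|\le O(D/\sqrt n)\,q^{2n}$.

**Proof:** From each coset of the subgroup generated by $\mathbf 1=(1,\dots,1)$, choose one vector in which 0 is a most frequent entry. Let $I$ be the set of chosen vectors, so $|I|=q^{n-1}$. Where $\operatorname{sum}(u)=c$, we have $\chi_{a+\mathbf 1}=\zeta^c\chi_a$. Hence the characters indexed by $I$ span all functions on each level set of $\operatorname{sum}$.

Let $J$ be the set of vectors within Hamming distance $D$ of $I$. Let $n_c(a)$ count the entries of $a$ equal to $c$. If $a\in J\setminus I$, then $a-c\mathbf 1\in I$ for some $c\ne0$, and
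$$0\le n_c(a)-n_0(a)\le2D.$$
The first inequality follows from $a-c\mathbf 1\in I$, and the second from $a\in J$. For uniformly random $a$ and fixed $c\neq0$, this difference is a sum of $n$ independent copies of a fixed nonconstant integer variable. It takes each value with probability $O(1/\sqrt n)$. Thus $|J|=(1/q+O(D/\sqrt n))q^n$.

Let $\Lambda$ be spanned by the functions $\chi_a(u)\chi_{a'}(v)$ with $a\in J$ or $a'\in J$. Since $|Y|=q^{2n}-(q^n-q^{n-1})^2$, we have
$$\dim\Lambda=q^{2n}-(q^n-|J|)^2\le|Y|+O(D/\sqrt n)\,q^{2n}.\tag{2}$$

First, every function $f$ on $Y$ is the restriction of a member of $\Lambda$. For each $u$, choose $\alpha(u,\cdot)$ in the span of the characters from $I$, agreeing with $f(u,\cdot)$ where $\operatorname{sum}(v)=1$. For each $v$ with $\operatorname{sum}(v)\ne1$, choose $\beta(\cdot,v)$ in the same span, agreeing with $(f-\alpha)(\cdot,v)$ where $\operatorname{sum}(u)=1$. For the remaining $v$, put $\beta(\cdot,v)=0$. Then $\alpha+\beta\in\Lambda$ extends $f$.

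Second, let $g$ range over the span of the functions $\chi_a(u)\chi_{a'}(v)$ with $a,a'\in I$. The degree hypotheses give $Fg\in\Lambda$ and $Gg\in\Lambda$, so $Hg\in\Lambda$. The function $Hg$ vanishes on $Y\setminus E$. Its values on $Z$ can be prescribed arbitrarily, since those of $g$ can and $H$ is nonzero there.

Together, these two facts show that restriction maps $\Lambda$ onto all functions on the disjoint union $(Y\setminus E)\cup Z$. Hence $|Y|-|E|+|Z|\le\dim\Lambda$, and (2) completes the proof. $\square$

Let $l_6$ be the scheme $l_{\mathcal A}$ for the automaton that adds its input letters in $\mathbb Z_6$ and accepts when the sum is 0. This is the ledger example. Below, $N=bn$ ranges over the multiples of its code length.

**Theorem 3.5 (Circuit Lower Bound):** The scheme $l_6$ is singleton-conservative and finitely preorder-preserving, and $O(N)$ tests represent it on $[N]$. For every fixed $d\ge2$:

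(a) The least size of a depth-$d$ complete invariant for $l_6$ on $[N]$ is $2^{\Theta(N^{1/d})}$. The same holds for representing families.

(b) For every fixed prime $p$, every depth-$d$ complete invariant for $l_6$ on $[N]$ with $\mathrm{MOD}_p$ gates has size $2^{\Omega(N^{1/(2d)})}$.

**Proof:** The first sentence follows from Lemma 2.3 and Proposition 3.2. Both lower bounds use the following property.

$(*)$ For fixed $u$, each bit in the code of $w_1(u,v)$ depends on at most one coordinate of $v$. For fixed $v$, each bit in the code of $w_2(u,v)$ depends on at most one coordinate of $u$.

**Lower bound in (a).** Take a depth-$d$ complete invariant of size $s$. Restrict $u,v$ to $\{0,3\}^n$, which we identify with $\mathbb Z_2^n$. For a test $T$, define real-valued functions
$$F(u,v)=T(w_1(u,v)),\qquad G(u,v)=T(w_2(u,v)),\qquad H=F-G.$$
By $(*)$, every $F(u,\cdot)$ and every $G(\cdot,v)$ has a depth-$d$ circuit of size at most $s$. Let $\varepsilon$ be the bound in (F1) for $k=n/2$. Averaging over the fixed argument and using Parseval's identity gives
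$$\sum_{S,S':\,|S'|\ge n/2}\hat F(S,S')^2\le\varepsilon,\qquad\sum_{S,S':\,|S|\ge n/2}\hat G(S,S')^2\le\varepsilon.$$

Since $T$ respects indifference, $H$ vanishes unless both sums are 0. Multiplication by $(-1)^{\operatorname{sum}(u)}$ or by $(-1)^{\operatorname{sum}(v)}$ therefore leaves $H$ unchanged. So $\hat H(S,S')$ is unchanged when $S$ or $S'$ is replaced by its complement. It follows that
$$\Pr[H\ne0]=\sum_{S,S'}\hat H(S,S')^2\le4\sum_{|S|,|S'|\ge n/2}\hat H(S,S')^2\le4(2\varepsilon+2\varepsilon).$$

A quarter of the pairs $(u,v)$ have both sums 0, and for each of them some test must have $H(u,v)\ne0$. Thus $1/4\le16s\varepsilon$. Taking logarithms gives $(\log s)^d=\Omega(n)$.

**Upper bound in (a).** Cut $[n]$ into $t=\lceil n^{1/d}\rceil$ intervals of length at most $\lceil n/t\rceil$. For all $\alpha,\beta\in\mathbb Z_6^t$ with sum 0, take the test saying that $i=1$, the interval sums of $u$ are $\alpha$, and the interval sums of $v$ are $\beta$. Such a test holds only of words whose $\approx$-class is a singleton. Together with the tests "$u_j=a$" and "$v_j=a$", these tests form a complete invariant for $\approx$.

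Properness has a CNF of size $O(N)$. By (F3), each interval condition has a depth-$d$ circuit of size $2^{O(n^{1/d})}$ with an AND output gate. Merging output gates gives such a circuit for each test $g$ of Lemma 2.3. For "$N\in X$ and not $g$", dualize the circuit and distribute the extra literal over the output OR gate. This keeps the depth at $d$. There are $O(N+36^t)$ tests, so the representing family has size $2^{O(n^{1/d})}$.

**Proof of (b).** Choose $q\in\{2,3\}$ different from $p$. Restrict the entries of $u,v$ to the subgroup of $\mathbb Z_6$ of order $q$, identified with $\mathbb Z_q$. Let $K$ be an extension of $\mathbb F_p$ containing a primitive $q$-th root of unity.

Take a depth-$d$ complete invariant of size $s$. Put $\delta=1/108$, $\ell=\lceil\log_2(s^2/\delta)\rceil$ and $D=((p-1)\ell)^d$. For each test $T$, choose a random polynomial $P_T$ by (F2). On any given input, all of them are correct with probability at least $1-\delta$. Independently, choose uniform coefficients $r_T\in\mathbb F_p$, and set
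$$P=\sum_Tr_TP_T,\qquad H(u,v)=P(w_1(u,v))-P(w_2(u,v)).$$
By $(*)$, every outcome $H$ satisfies the hypothesis of Lemma 3.4.

If $(u,v)\in Y$, the two descriptions agree on all tests, so $\Pr[H(u,v)\ne0]\le2\delta$. If both sums are 0, some test distinguishes them. In that case $H(u,v)$ is uniform in $\mathbb F_p$, conditional on all polynomials being correct on both descriptions. So $\Pr[H(u,v)\ne0]\ge\frac12-\delta$. Consequently,
$$\frac{\mathbb E\,(|Z|-|E|)}{q^{2n}}\ge\frac{1/2-\delta}{9}-2\delta\ge\frac1{36}.$$
Lemma 3.4 now gives $D=\Omega(\sqrt n)$, and hence $\log s=\Omega(n^{1/(2d)})$. $\square$

**Corollary 3.6:**

(a) The scheme $l_6$ has no CT form on finite chains, even if the tests may use arbitrary numerical predicates and quantifiers counting modulo a fixed prime.

(b) There is a singleton-conservative, finitely preorder-preserving scheme that is total on finite chains and for which every integer-valued utility function, written in binary, obeys both lower bounds of Theorem 3.5.

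**Proof:** For (a), such formulas define families of polynomial size and constant depth with $\mathrm{MOD}_p$ gates.

For (b), order descriptions first by $(u,v)$, lexicographically. Put $w_1(u,v)$ strictly below $w_2(u,v)$ if both sums are 0, and make them indifferent otherwise. This is a first-order total preorder on each $U\cap\Sigma^n$. Use it in (1), replacing the clause "neither set is proper" of $\mathit{Tie}$ by "$A$ is not proper". Then $\mathit{Tie}$ is a total preorder on each finite chain, and the first part of Lemma 2.3 holds with the same proof. The resulting scheme has the same indifference relation as $l_6$ on finite chains. The bits of any utility function for it are therefore a complete invariant for $l_6$. $\square$

There is little room for a stronger bound on complete invariants over chains. By Proposition 2.2 and (F3), *every* finitely preorder-preserving scheme has one of depth $d+1$ and size $2^{O(N^{1/d})}$. It also has one in $\mathrm{NC}^1$. An example that defeated polynomial-size constant-depth circuits for all composite moduli would therefore separate $\mathrm{ACC}^0$ from $\mathrm{NC}^1$.

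### 3.3 Preservation on All Frames

For representing families, a simpler example meets the full preservation requirement of [1].

**Theorem 3.7:** There is a singleton-conservative scheme that preserves reflexivity and transitivity on all frames, finite or infinite, and is represented on $[N]$ by $O(N^2)$ MSO-definable tests. For fixed $d\ge2$ and $N$ a multiple of its code length, every depth-$d$ representing family has size $2^{\Omega(N^{1/d})}$.

**Proof:** For $x\in\{0,1\}^n$, let $x^-$ and $x^+$ be copies of $x$ in two disjoint alphabets. Call them *low* and *high*. Let $\sqsubseteq$ consist of equality and the pairs $x^-\sqsubseteq y^+$ where $x,y$ have Hamming distance 1.

Choose formulas for "low" and "high" that are mutually exclusive on every frame, and let "proper" be their disjunction. Write $\mathit{Tie}(A,B)$ as follows: $A=B$, or neither set is proper, or $A$ is low, $B$ is high and the distance formula holds. This relation is transitive on every frame, because no set is both high and low. So (1) preserves reflexivity and transitivity on every frame.

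To represent the scheme on $[N]$, use the tests "$\max X\ge z$", "$X$ is proper" and "$N\in X$ and $X$ is not proper". Add the following tests, for $i\ne j$ and $a,a'\in\{0,1\}$, each false on sets that are not proper.

| Holds of $x^-$ when | Holds of $y^+$ when |
|---|---|
| $x_i=a$ | always |
| never | $y_i=a$ |
| $x_i=a$ and $x_j=a'$ | $y_i=a$ or $y_j=a'$ |
| $x$ has parity $a$ | $y$ has parity $1-a$ |

All these tests are preserved upwards. The first two rows refute the false comparisons within a level and from high to low. The third refutes $x^-\preceq y^+$ at distance at least 2, and the fourth refutes it at distance 0.

Now take a depth-$d$ representing family of size $s$. For each test $T$, let
$$Q_T=\{x:T(x^-)=1,\ T(x^+)=0\}.$$
These sets cover $\{0,1\}^n$, since $x^-\not\preceq x^+$. No $Q_T$ contains two neighbours $x,y$, since then $T$ would refute $x^-\preceq y^+$.

Both $T(x^-)$ and $\neg T(x^+)$ are disjunctions of at most $s$ circuits of depth at most $d$ with an AND output gate. Distributing the conjunction, we cover the cube by at most $s^3$ sets $Q$ without neighbours, each computed in depth $d$ and size at most $3s$.

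Identify such a $Q$ with its indicator function. Let $\mu$ be its density and $\tau$ its Fourier mass on levels at least $n/4$. With $e_i$ the $i$-th unit vector,
$$0=\mathbb E_{x,i}\,[Q(x)Q(x\oplus e_i)]=\sum_S\Bigl(1-\frac{2|S|}{n}\Bigr)\hat Q(S)^2\ge\frac{\mu-\tau}{2}-\tau.$$
So $\mu\le3\tau$. Summing over the cover and applying (F1) yields
$$1\le3s^3C_d\,2^{-c_dn/(4(\log3s)^{d-1})}.$$
Hence $(\log s)^d=\Omega(n)$. $\square$

## 4 Undecidability of the Common-Test Form

By the Büchi–Elgot–Trakhtenbrot theorem, MSO validity on finite chains is decidable. One can therefore decide whether a scheme is a preorder on every finite chain, and whether two schemes agree on all finite chains. We now show that one cannot decide whether a scheme has a CT form there. The cycle of comparisons in Theorem 3.3 is replaced by a cycle that follows a computation.

### 4.1 Signed Graphs

A *signed graph* here has as vertices the nonempty words over a finite alphabet. Its edges are undirected and join distinct words of equal length. Each edge has a sign $\sigma(x,y)\in\mathbb Z_2$, and the edges of each sign are first-order definable.

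A *colouring* is a map $\gamma$ from vertices to $\mathbb Z_2$ with $\gamma(x)+\gamma(y)=\sigma(x,y)$ on every edge. A closed walk is *odd* if its signs sum to 1.

**Lemma 4.1:** From a triangle-free signed graph one can compute a singleton-conservative, finitely preorder-preserving scheme with the following properties.

(a) If the graph has a first-order definable colouring, the scheme has a CT form on finite chains.

(b) If the graph has an odd closed walk, no finite set of first-order formulas defines a complete invariant for the scheme on all finite chains.

**Proof:** Identify the alphabet with $\mathbb Z_g$. A *table* $\tau$ is a word with three $\mathbb Z_g$-valued tracks, indexed by $\mathbb Z_3$. It is divided into blocks by a mark on the last letter of each block. Let $x_t$ be the word of block sums of track $t$.

For $i\in\mathbb Z_3$ and $f\in\mathbb Z_2$, the *description* $w(\tau,i,f)$ adds to every letter the values $i,f$ and the running sums of tracks $i$ and $i+1$, restarted in each block. We call these two tracks *open*. Let $U$ consist of the descriptions in which $x_i$ and $x_{i+1}$ are adjacent. Both words can be read at the block ends, so $U$ is first-order definable.

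A description in $U$ gives the *label* $f$ to track $i$ and the label $f+\sigma(x_i,x_{i+1})$ to track $i+1$. Put $w\approx w'$ if the two descriptions have the same table and give the same label to every track open in both. This relation is first-order.

Since the graph has no triangle, at most two values of $i$ occur in $U$ for a given table. Some track is therefore open in all descriptions of that table in $U$. Two of them are related exactly when they give this track the same label. So $\approx$ is an equivalence relation. Take its associated scheme.

For (a), let $\gamma$ be a first-order colouring. For either open track $t$, the sum of its label and $\gamma(x_t)$ equals $f+\gamma(x_i)$. The letters of the table and this one bit thus form a first-order complete invariant. Lemma 2.3 gives a CT form.

For (b), let $y_0,y_1,\dots,y_h=y_0$ be an odd closed walk through words of length $m$. By traversing it three times we may assume $3\mid h$. Extend the indices periodically. Suppose that formulas with at most $k$ parameters and quantifier rank at most $r$ define a complete invariant. Put $R=2^r+g$.

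We use tables with $m$ blocks of the following form. Each block has $k+1$ *segments* for each track, followed by a marked all-zero letter. In a segment for track $t$, that track reads $1^{R+a}0^{R-a}$ for some *offset* $0\le a<g$, and the other tracks read 0. Fix such a table $\tau_0$ with $x_t=y_t$ for $t=0,1,2$. We show that no test separates the inequivalent descriptions $w(\tau_0,0,0)$ and $w(\tau_0,0,1)$.

Fix parameter values, and write $\equiv$ for agreement on all the formulas at these values. For each block and each track, select a segment whose code contains no parameter. By changing only the selected offsets in $\tau_0$, we obtain exactly one table for each triple $(x_0,x_1,x_2)$. Let $\tau_j$ be the one in which tracks $j,j+1,j+2$ have block sums $y_j,y_{j+1},y_{j+2}$. Then $\tau_h=\tau_0$.

If track $t$ is not open, a segment for $t$ has code $\alpha^{R+a}\beta^{R-a}$. Here neither the letter codes $\alpha,\beta$ nor the rest of the description depend on $a$. By the standard Ehrenfeucht–Fraïssé argument, powers of a word with exponents at least $2^r$ are equivalent up to rank $r$, and this equivalence is preserved in any context with parameters. So changing the selected offsets of a track that is not open preserves $\equiv$.

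The tables $\tau_j$ and $\tau_{j+1}$ differ only in track $j$, which is not open when $i=j+1$. Writing $f'=f+\sigma(y_j,y_{j+1})$, we obtain
$$w(\tau_j,j,f)\approx w(\tau_j,j+1,f')\equiv w(\tau_{j+1},j+1,f').$$
The tests respect $\approx$, so after $h$ steps we have $w(\tau_0,0,0)\equiv w(\tau_0,0,1)$. The parameter values were arbitrary, which contradicts completeness of the invariant. $\square$

### 4.2 The Undecidability Theorem

We consider deterministic Turing machines started on a blank one-way tape. They may accept, reject or run forever, and the start state is not accepting.

**Lemma 4.2:** From a machine $M$ one can compute a triangle-free signed graph that has an odd closed walk if $M$ accepts, and a first-order definable colouring if $M$ rejects.

**Proof:** A *configuration* of length $m$ has two tracks. The first holds $m$ tape cells with the head position and state. The second holds a list of instruction names, padded by blanks. Write $c\to c'$ if $c'$ results from executing one instruction within the $m$ cells and writing its name in the first blank position of the list. This relation is first-order definable.

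Each configuration has at most one successor. It has at most one predecessor, determined by the last listed instruction. Since the list grows, the components are paths. The initial configuration of each length has an empty list, so its component consists exactly of the configurations reachable from it. Let $\mathit{Run}$ be the union of these components over all lengths.

Take two copies $(c,0)$ and $(c,1)$ of each configuration, with the copy number written in every letter. Use the following edges:

- $(c,\epsilon)$ to $(c',\epsilon)$, with sign 0, when $c\to c'$;
- $(c,0)$ to $(c,1)$, with sign 1, when $c$ is initial;
- $(c,0)$ to $(c,1)$, with sign 0, when $c$ is accepting.

All other words are isolated. Every edge changes the parity of the list length plus the copy number, so there is no triangle.

If $M$ accepts, choose $m$ large enough for the whole computation. Follow it in copy 0, cross to copy 1, follow it backwards, and cross again. This closed walk is odd.

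Suppose $M$ rejects. Apart from finitely many short words, $\mathit{Run}$ consists of finitely many fixed words followed by blanks. So it is first-order definable. It contains no accepting configuration. Giving colour 1 exactly to the vertices $(c,1)$ with $c\in\mathit{Run}$ therefore defines a first-order colouring. $\square$

**Theorem 4.3 (Undecidability):** The set of schemes that have a CT form on finite chains is $\Sigma^0_1$-complete. Hardness holds already for singleton-conservative, finitely preorder-preserving schemes.

**Proof:** The set is recursively enumerable: list all CT sentences and check each for agreement with the given scheme on finite chains.

Let $l_M$ be the scheme obtained from $M$ by Lemmas 4.2 and 4.1. Let $C$ be the set of machines $M$ for which $l_M$ has a CT form on finite chains. Then $C$ is recursively enumerable, contains every rejecting machine, and contains no accepting machine.

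Given a machine $M'$, the recursion theorem effectively provides a machine $M$ that alternates between simulating $M'$ and searching for its own index in $C$. It rejects if $M'$ halts first, and accepts if the search succeeds first. The second event cannot occur, because $C$ contains no accepting machine.

If $M'$ halts, then $M$ rejects, so $M\in C$. If $M'$ does not halt, the search never succeeds, so $M\notin C$. Hence $M'\mapsto l_M$ is a many-one reduction from the halting problem. $\square$

**Corollary 4.4:** Among schemes that have a CT form on finite chains, the length of the shortest such form is not bounded by any computable function of the length of the scheme.

**Proof:** Such a bound would leave finitely many candidates to check, up to renaming of variables. This would decide the set in Theorem 4.3. $\square$

## 5 Conclusion

A first-order lifting can compare two sets easily while every way of evaluating them separately is hard for constant-depth circuits. For schemes that preserve preorders on finite frames, this happens on linear orders, with linearly many tests, and even when only indifference must be recovered. MSO tests always identify indifference on finite chains. No proper variety of regular languages does so, and neither do polynomial-size constant-depth circuits with a prime modulus. On the same frames, having a common-test form is undecidable, although the order property that it guarantees is decidable.

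Two questions remain for schemes that also preserve preorders on infinite frames. Theorem 3.7 bounds their representing families, but we do not know whether they always have first-order complete invariants on finite chains. We also do not know whether Theorem 4.3 holds for this smaller class.
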